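# Normalizing Beyond Initialization: A Zero–One Law for Collapse in Rotation-Invariant Layer-Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization keeps every channel normalized whatever values the weights take. We ask when a batch-independent network can do the same. Our main result concerns fully-connected layer-normalized networks of width at least 6. We assume that their set of continuous blocks is invariant under rotations of the channels, and that it can leave the identity in a direction that is not an odd function. There are then only two cases: (i) if a single block fails to preserve the uniform measure on the normalization sphere, deep networks can collapse every input distribution; (ii) if all blocks preserve it, the relative entropy of the input bounds the collapse for all weights and depths, and the networks approximate every measure-preserving map. We give blocks of the second kind in which, for uniform inputs, proxy normalization equals full-batch normalization for all parameter values. We also analyze the original proxy-normalized ReLU convolutional network of width $C$, with Gaussian initialization and concentrated $C$-channel inputs. Under all updates of bounded spectral norm and small Frobenius norm, it tracks batch normalization up to a depth of order $\log C$, and this order is optimal.

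## 1 Introduction

Batch Normalization (BN) [1] ties the output for one input to the other inputs in the batch. Labatie et al. [2] studied what is lost when this dependence is removed. They proved that deep random networks with Layer Normalization (LN) [3] become nearly constant in each channel. As a remedy they proposed Proxy Normalization (PN), which standardizes each activation as though its argument were Gaussian. Their experiments indicate that PN, unlike methods tuned to the initialization, keeps channels normalized during training.

This last property has lacked a theory. The guarantee in [2, Theorem 3] assumes pre-activations that are already centered, balanced and Gaussian. Related methods rest on similar distributional assumptions [4, 5] or are analyzed at random weights [6, 7]. BN needs neither.

We determine, within a broad class of architectures, what it takes to obtain a guarantee for all weights without a batch. Our contributions are the following: (i) for concentrated inputs and bounded updates, we prove that LN+PN emulates BN up to logarithmic depth, and that it can collapse at a larger logarithmic depth; (ii) as our main result, we prove that an adjustable architecture (Definition 2) excludes collapse for all weights, on inputs of finite relative entropy, if and only if each of its blocks preserves volume; (iii) we prove that every such volume-preserving architecture is universal, and we construct one in which PN is exact on uniform inputs.

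We begin by isolating the property of BN that is to be reproduced.

## 2 Batch Normalization's guarantee

Throughout, BN uses full-batch statistics, that is, expectations under the input distribution.

**Normalization for all weights.** After BN, each non-constant channel has mean zero and variance one at every depth and at every point of parameter space. The guarantee therefore covers every loss and every optimizer.

*We look for batch-independent guarantees that are likewise uniform over the parameters.*

**Expressivity.** A composition of orthogonal matrices never creates collapse, but it computes only linear maps. A uniform guarantee is of interest only for an expressive architecture.

Control theory gives sufficient conditions for deep networks to be expressive [8]. Nonlinearity together with affine invariance yields interpolation of finite sets [9], and non-constant divergence appears among the conditions for universal approximation in [10]. Particular measure-preserving networks are known to approximate measure-preserving flows [11]. Our question is a converse one: which architectures are *unable* to approximate a constant?

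*We will show that, for adjustable architectures, this inability forces both volume preservation and universality.*

## 3 Theoretical framework of analysis

**Moments.** Let $y\in\mathbb R^{H\times W\times C}$ depend on the input $x$, with positions $\alpha$ and channels $c$. As in [2], set
$$\mathcal P(y)=\mathbb E_{x,\alpha,c}\big[y_{\alpha,c}^2\big],\qquad \mathcal P^{(1)}(y)=\mathbb E_c\big[\mathbb E_{x,\alpha}[y_{\alpha,c}]^2\big].$$
LN standardizes over $(\alpha,c)$, and BN over $(x,\alpha)$. Both return $0$ when the variance vanishes. For a tensor with $\mathcal P(y)=1$, *collapse* means that $\mathcal P^{(1)}(y)$ is close to $1$.

**Propagation.** Take the ReLU activation with scale $\gamma>0$ and shift $\beta$. With a standard Gaussian proxy $Y$ and no stability constant, the proxy-normalized activation depends only on $b=\beta/\gamma$:
$$\psi_b(t)=\frac{(t+b)_+-m_b}{s_b},\qquad m_b=\mathbb E(Y+b)_+,\qquad s_b^2=\operatorname{Var}(Y+b)_+ .$$
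Starting from $z^0=x\in\mathbb R^{H\times W\times C}$, let
$$y^l=\operatorname{Norm}\big((G^l+\Delta^l)*z^{l-1}\big),\qquad z^l_{\alpha,c}=\psi_{b^l_c}(y^l_{\alpha,c}).\tag{1}$$
Convolutions are periodic with $k\times k$ kernels, viewed as $C\times k^2C$ matrices. The initial weights $G^l$ have independent $\mathcal N(0,1/(k^2C))$ entries, and $\Delta^l$ is the change made by training.

We write $y^l_{\rm LN}$ and $y^l_{\rm BN}$ for the two choices of Norm. Since BN removes the constants $m_b/s_b$, the second choice is an ordinary batch-normalized ReLU network with scales $1/s_b$ and shifts $b/s_b$.

**Definition 1 (bounded updates, concentrated inputs).** Fix $A\ge1$ and $\delta\in(0,1)$. Parameters are *admissible* if
$$|b^l_c|\le A,\qquad \|\Delta^l\|_{\rm op}\le A,\qquad \|\Delta^l\|_F^2\le C^{1-\delta}.$$
The input is *concentrated* if $\mathbb Ex=0$, $\mathbb E|x_\alpha|^2=C$ at each position, and $\operatorname{Var}f(x)\le A\,\mathbb E|\nabla f(x)|^2$ for all locally Lipschitz $f$.

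A standard Gaussian input is concentrated. Low-rank updates of bounded spectral norm, which is the scaling associated with feature learning [12], are admissible.

**General architectures.** For the main result we take $H=W=1$ and allow any computation between consecutive LN steps. The vector $s=y/\sqrt C$ lies on the unit sphere $S$ of the zero-mean subspace. We identify this subspace with $\mathbb R^n$, where $n=C-1$, and write $\lambda$ for the uniform probability measure on $S$.

A *block* is a continuous map $F:S\to S$. An *architecture* $\mathcal F$ is a set of blocks, one for each allowed value of a layer's parameters. A *network* is a finite composition of blocks. A Borel map *preserves volume* if it pushes $\lambda$ to $\lambda$.

**Definition 2 (adjustable architecture).** $\mathcal F$ is *adjustable* if:

1. $RFR^{-1}\in\mathcal F$ for all $F\in\mathcal F$ and $R\in SO(n)$;
2. it contains blocks $F_t(s)=s+tX(s)+o(t)$, uniformly as $t\downarrow0$, where $X$ is not odd, that is, $X(-s)\ne-X(s)$ for some $s$.

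The first condition holds when blocks read and write through matrices ranging over rotation-invariant sets. The second holds for residual blocks $\operatorname{LN}(y+tf(y))$ with a learnable gain $t$, unless the tangential part of $f$ is odd. The continuous branch $f$ may contain any batch-independent normalization. Feedforward examples appear in Corollary 1.

## 4 Failure modes beyond initialization

We first establish how far the original method goes.

**Theorem 1 (PN emulates BN up to logarithmic depth).** [A] *Consider Eq. (1) with $k$ and $\delta$ fixed. The following hold with probability tending to $1$ over $(G^l)$ as $C\to\infty$, uniformly in $H$, $W$ and the input law.*

*(i) For each $A$ there is $\kappa>0$ such that, for a concentrated input,*
$$\mathcal P\big(y^l_{\rm LN}-y^l_{\rm BN}\big)\le C^{-\kappa}$$
*simultaneously for all admissible parameters and all $l\le\kappa\log C$.*

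*(ii) For each $\varepsilon>0$ there is $A$ such that, for an almost surely nonzero input, some admissible parameters give $\mathcal P^{(1)}(y^L_{\rm LN})\ge1-\varepsilon$ at $L=\lceil\log_2C\rceil$. They have $b=0$ and change one filter per layer.*

**Discussion on PN's failure mode.** Part (i) allows the parameters to depend arbitrarily on the data and on the initialization. It thus covers any training algorithm whose iterates stay admissible. Its proof uses a uniform version of the principle that typical projections are Gaussian [13, 14].

In part (ii), one channel departs from the proxy, and the discrepancy grows geometrically with depth. One might hope to prevent this with orthogonal weights or a more accurate proxy. Our main result decides which such repairs can work.

**Theorem 2 (zero–one law for collapse).** [B] *Let $C\ge6$ and let $\mathcal F$ be adjustable. For a network $N$ and an input law $\nu$ on $S$, write $y=\sqrt C\,N(s)$ with $s\sim\nu$.*

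*(i) Suppose that some block does not preserve volume. Then for each $\varepsilon>0$ there is $L$ such that, for every $\nu$, some network of depth at most $L$ has*
$$\mathcal P^{(1)}(y)>1-\varepsilon .$$

*(ii) Suppose that every block preserves volume, and let $D=\mathrm{KL}(\nu\,\|\,\lambda)$. Then every network, of any depth, satisfies*
$$\mathcal P^{(1)}(y)\le1-e^{-2D/(C-2)},\qquad \mathcal P\big(\operatorname{BN}(y)-y\big)\le\frac{2D}{C-3}.$$

*In particular, for $\nu=\lambda$, the supremum of $\mathcal P^{(1)}(y)$ over all networks is either $0$ or $1$.*

**Discussion on the zero–one law.** The offending block in (i) need not be close to the identity or invertible, and its defect may be arbitrarily small. Depth amplifies any defect into total collapse. Matching the mean and variance of a proxy is therefore insufficient, and so is matching any finite number of moments. The blocks must preserve the whole joint distribution.

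The parity condition in Definition 2 cannot be dropped. Odd blocks keep $\mathcal P^{(1)}=0$ on symmetric inputs, whether or not they preserve volume.

**Corollary 1 (channel-wise corrections do not suffice).** [C] *Let $C\ge6$ and let $\mathcal F$ be adjustable through blocks $\operatorname{LN}(y+th(y)+o(t))$, where $h(y)=(h_c(y_c))_c$ is continuous. Then $\mathcal F$ is in case (i). This includes feedforward LN+PN networks with orthogonal weights and free scales and shifts, for ReLU and for any $C^2$ activation $\phi$ with $\phi'(\beta)>0$ and $\phi''(\beta)\ne0$ at some $\beta$.*

## 5 Exact Proxy Normalization

Theorem 2 leaves only volume-preserving architectures. We now show that each of them is as expressive as this constraint allows.

**Theorem 3 (volume-preserving architectures are universal).** [B] *Let $C\ge6$, let $\mathcal F$ be adjustable, and suppose that every block preserves volume.*

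*(i) For every $\nu$, each volume-preserving Borel map $S\to S$ is a limit of networks in $\nu$-probability.*

*(ii) For every $\nu\ll\lambda$, each Borel function $f:S\to\mathbb R$ is a limit in $\nu$-probability of functions $h(N(s)_1)$, where $h$ is nondecreasing and $N(s)_1$ is the first channel of a network.*

A volume-preserving map can be changed freely on a finite set. By Theorems 2(i) and 3(i), *every adjustable architecture can therefore collapse any finite dataset.* In this class, a guarantee for all weights can only be a statement about the population.

**Our batch-independent approach: rotation blocks.** In a learnable orthonormal basis, split $s=(u,v_1,\dots,v_p)$, with $v_j\in\mathbb R^2$, $p\ge1$, and $u$ of positive dimension. Compute
$$h_i=\tilde\psi_{b_i}\!\left(\sqrt n\,\frac{\langle w_i,u\rangle}{|w_i|}\right),\qquad \theta=Vh,\qquad F(s)=\big(u,\operatorname{Rot}(\theta_1)v_1,\dots,\operatorname{Rot}(\theta_p)v_p\big).\tag{2}$$
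The parameters $w_i\neq0$, $b_i>-\sqrt n$ and $V$ are otherwise free. The function $\tilde\psi_b$ is the proxy-normalized ReLU whose proxy is $\sqrt n$ times one coordinate of a uniform point of $S$. This proxy tends to a standard Gaussian as $n\to\infty$.

The coupling structure comes from NICE [15]. Gaussian-preserving flows have been used for optimal transport in [16].

**Theorem 4 (PN equals BN in rotation networks).** [C] *The blocks (2) form an adjustable, volume-preserving architecture. Suppose $\nu=\lambda$, and substitute BN for the scaling of $\langle w_i,u\rangle$, for the proxy standardization, and for LN between blocks. The resulting network computes the same function at every depth and for all parameter values.*

The two networks thus have the same loss, the same derivatives in the parameters, and the same training trajectories.

**Other input laws.** Any non-atomic data distribution can be sent to $\lambda$ by a Borel map that is injective almost everywhere. This map does not depend on the weights, so data statistics are needed only once, at the input. If the map is approximate, with relative entropy $D$, Theorem 2(ii) bounds the error between blocks by a quantity that grows neither with depth nor with training.

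## 6 Summary and broader impact

For adjustable architectures and inputs of finite relative entropy, excluding collapse for all weights is equivalent to preserving volume. This constraint is compatible with universality, and on uniform inputs it allows PN to reproduce BN exactly. The original LN+PN has a weaker guarantee, which for concentrated inputs and bounded updates lasts for order $\log C$ layers.

These results suggest that a uniform guarantee should be sought in the design of the block rather than in a better proxy. They have three main limitations. Theorems 2 and 3 concern fully-connected networks and give no explicit depth bound. Our collapse statements show that bad weights exist, without showing that an optimizer finds them. Finally, we have not tested rotation blocks experimentally.

## A Proof of Theorem 1

### A.1 Additional notations

Write $\|f\|=\mathcal P(f)^{1/2}$, and let $\mathcal W$ be the quadratic Wasserstein distance. The letter $K$ denotes constants depending only on $k$ and $A$. With probability tending to $1$, we have $\|G^l\|_{\rm op}\le3$ for all $l\le\lceil\log_2C\rceil$. We work on this event.

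Define a reference network with no update and no Norm:
$$\hat z^0=x,\qquad \hat y^l=G^l*\hat z^{l-1},\qquad \hat z^l_{\alpha,c}=\psi_{b^l_c}(\hat y^l_{\alpha,c}).$$
Its tensors are $K^l$-Lipschitz in $x$ for the Euclidean norm. For concentrated inputs, it follows that
$$\text{every 1-Lipschitz function of }\hat y^l\text{, or of a patch of }\hat z^{l-1}\text{, has variance at most }K^l.\tag{3}$$

Set $d_0=0$ and
$$d_l^2=\mathbb E_{\alpha,c}\,\mathcal W^2\big(\operatorname{law}(\hat y^l_{\alpha,c}),\mathcal N(0,1)\big).$$
The function $\psi_b$ is $K$-Lipschitz and standardizes a Gaussian. Hence, for $l\ge1$,
$$\mathbb E_{\alpha,c}\big[(\mathbb E_x\hat z^l_{\alpha,c})^2+(\operatorname{sd}_x\hat z^l_{\alpha,c}-1)^2\big]\le Kd_l^2 .\tag{4}$$

### A.2 Required lemma

**Lemma 1.** *With probability tending to $1$, we have $d_l\le K^lC^{-1/14}$ for all $l\le\log C$ and all $b$ with entries in $[-A,A]$.*

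**Proof.** Fix $b$ and condition on the layers before $l$. Let $Z_\alpha\in\mathbb R^M$, with $M=k^2C$, be the centered patch of $\hat z^{l-1}$ at $\alpha$, and let $\tau_\alpha^2=\mathbb E|Z_\alpha|^2/M$. For a matrix $G$ with rows $g_c$, set
$$\Psi(G)^2=\mathbb E_{\alpha,c}\,\mathcal W^2\big(\operatorname{law}\langle g_c,Z_\alpha\rangle,\mathcal N(0,\tau_\alpha^2)\big).$$
The triangle inequality and (4), or the input assumptions when $l=1$, give
$$d_l\le\Psi(G^l)+Kd_{l-1}.\tag{5}$$

*Expectation.* Fix $\alpha$ and drop it from the notation. Let $\Phi_g$ and $\Phi_0$ be the distribution functions of $\langle g,Z\rangle$ and of $Y\sim\mathcal N(0,\tau^2)$. With independent copies $Z'$ and $Y'$, the energy-distance identity reads
$$\int(\Phi_g-\Phi_0)^2=\mathbb E|\langle g,Z\rangle-Y|-\tfrac12\mathbb E|\langle g,Z-Z'\rangle|-\tfrac12\mathbb E|Y-Y'|.$$
Average over $g\sim\mathcal N(0,I/M)$ and divide by $\sqrt{2/\pi}$.

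- The first expectation is at most $\sqrt2\tau$, by Jensen's inequality.
- The second is $\mathbb E|Z-Z'|/\sqrt M\ge\sqrt2\tau-K^l/\sqrt C$, because $\operatorname{Var}|Z-Z'|\le K^l$ by (3) and tensorization of variance.
- The third equals $\sqrt2\tau$.

Thus $\mathbb E_g\int(\Phi_g-\Phi_0)^2\le K^lC^{-1/2}$.

The monotone coupling and the inequality $(a-a')^2\le2\big|a|a|-a'|a'|\big|$ give $\mathcal W^2\le4\int|t|\,|\Phi_g-\Phi_0|\,dt$. The fourth moments $3\mathbb E|Z|^4/M^2$ and $3\tau^4$ are at most $K^l$, by (3) and the Poincaré inequality applied to $|Z|^2$. Split the integral at $|t|=T$, using Cauchy–Schwarz inside and Markov's inequality outside:
$$\mathbb E_g\mathcal W^2\le K^l\big(T^{3/2}C^{-1/4}+T^{-2}\big).$$
Taking $T=C^{1/14}$ yields $\mathbb E\Psi(G^l)\le K^lC^{-1/14}$.

*Uniformity.* By (3), $\Psi$ is $K^lC^{-1/2}$-Lipschitz for the Frobenius norm. The entries of $G^l$ have variance at most $1/C$. Gaussian concentration therefore gives $\Psi(G^l)\le K^lC^{-1/14}$, except with probability $\exp(-C^{13/7}/2)$.

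A grid of mesh $1/C$ for the entries of $b$ has $\exp(O(C\log^2C))$ points. A union bound and (5) prove the lemma on this grid. Finally,
$$|\psi_b(t)-\psi_{b'}(t)|\le K|b-b'|(1+|t|),$$
so rounding $b$ to the grid changes $\hat y^l$, and hence $d_l$, by at most $K^l/C$. ∎

### A.3 Proof of part (i)

Let $\mathcal Z$ be the set of tensor-valued functions that are standardized in the sense of the chosen Norm. Standardization is a nearest-point map, so $\|\operatorname{Norm}f-f\|\le\operatorname{dist}(f,\mathcal Z)$. This also holds under our zero-variance convention. Consequently
$$\|\operatorname{Norm}f-\hat y^l\|\le2\|f-\hat y^l\|+\operatorname{dist}(\hat y^l,\mathcal Z).\tag{6}$$

For BN, let $\mu_c$ and $\sigma_c$ be the channel statistics of $\hat y^l$. The squared distance to $\mathcal Z$ is $\mathbb E_c[\mu_c^2+(\sigma_c-1)^2]\le d_l^2$.

For LN, let $m(x)$ and $r(x)$ be the mean and root mean square of the entries of $\hat y^l$. The distance at $x$ is at most $2|m|+|r-1|$. We have $|\mathbb Em|\le d_l$ and $|(\mathbb Er^2)^{1/2}-1|\le d_l$, and both variables have variance at most $K^l/C$ by (3).

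In either case, $\operatorname{dist}(\hat y^l,\mathcal Z)\le K^lC^{-1/14}$.

Next, split $\hat z^{l-1}$ into its mean and its fluctuation. By (3) and (4),
$$\|\Delta^l*\hat z^{l-1}\|\le Kd_{l-1}+K^l\|\Delta^l\|_F/\sqrt C.$$
Apply (6) to $f=(G^l+\Delta^l)*z^{l-1}$. The errors $e_l=\|y^l-\hat y^l\|$, with $e_0=0$, satisfy
$$e_l\le Ke_{l-1}+K^l\big(C^{-1/14}+C^{-\delta/2}\big).$$
Both networks are thus within $K^l(C^{-1/14}+C^{-\delta/2})$ of the same reference, for all admissible parameters. Choosing $\kappa$ small concludes. ∎

### A.4 Proof of part (ii)

We use three elementary facts: $\psi_0(0)<-0.68$; $\psi_0(t)\ge t$ for $t\ge1$; and $|\psi_0(t)|\le2|t|+1$. Put $K_0=9k$ and take $a\ge8K_0$.

Replace the first filter by zero in layer 1. In layer 2, let it multiply the first channel by $-a$, and in later layers by $+a$. These updates have norm at most $a+3$. The first channel is now constant in $\alpha$, and we denote its value in $y^l$ by $q_l$.

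Given $x\ne0$, the other channels of the first convolution are independent, identically distributed, centered Gaussian fields. Chebyshev's inequality for their means and powers gives $q_1\to0$ in probability, uniformly in $x$, $H$ and $W$. So, with probability tending to $1$, a fraction $1-o(1)$ of inputs have $\psi_0(q_1)\le-1/2$. Fix such an input.

In each later layer, the other channels contribute a root mean square of at most $K_0$ before LN. If the first channel equals $t\ge4K_0$ before LN and $C\ge16$, then after LN it is at least
$$\frac{t-t/C-K_0}{t/\sqrt C+K_0}\ge\min\Big(\frac{t}{4K_0},\frac{\sqrt C}{4}\Big).$$
Hence $q_2\ge1$ and $q_{l+1}\ge\min(2q_l,\sqrt C/4)$.

At layer $L$ we therefore have $t\ge a\sqrt C/4$. It follows that $y^L$ is within $O(K_0/a)$, in root mean square, of the layer-normalized indicator of channel 1. That tensor is channel-wise constant and has unit power. Taking $a$ large and $A=a+3$ concludes. ∎

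## B Proof of Theorems 2 and 3

### B.1 Additional notations

Let $\mathcal S$ be the set of Borel maps $S\to S$ that are limits of networks in $\nu$-probability for every $\nu$. It is closed under pointwise limits and under conjugation by rotations.

It is also closed under composition. To approximate $T_2T_1$, first approximate $T_2$ under $(T_1)_*\nu$ by a network $N_2$. Then approximate $T_1$, using the uniform continuity of $N_2$.

Let $\mathfrak g$ be the set of smooth tangent fields whose flows belong to $\mathcal S$ at all real times. By the product formulas for the flows of sums and brackets, $\mathfrak g$ is a rotation-invariant Lie algebra.

For $j\ge1$, define two spaces of tangent fields:

- $E_j$ consists of the spherical gradients of homogeneous harmonic polynomials of degree $j$;
- $T_j$ consists of the tangent fields whose components are homogeneous harmonic polynomials of degree $j$.

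We use the following classical decomposition [17].

*For $n\ge5$, the spaces $E_j$ and $T_j$ are pairwise inequivalent, nontrivial, absolutely irreducible representations of $SO(n)$. Their orthogonal sum is the space of square-integrable tangent fields. The divergence-free fields correspond to the sum of the $T_j$, and the expansion of a smooth field converges in $C^\infty$.*

The even summands are $E_j$ with $j$ odd and $T_j$ with $j$ even. The others consist of odd fields.

The rotates of a polynomial field span a finite sum of summands. Thus, if a polynomial field lies in $\mathfrak g$, so does every summand not orthogonal to it.

### B.2 Required lemmas

**Lemma 2.** *$\mathfrak g$ contains an even summand.*

**Proof.** The field $X$ of Definition 2 is continuous, tangent and not odd. It therefore has a nonzero projection on some even summand $E$.

Write $X_R(s)=RX(R^{-1}s)$. The projection of $X$ on $E$ is an integral of $X_R$ against a multiple of the character of $E$, and its rotates span $E$. So each $Y\in E$ equals $\int w(R)X_R\,dR$ for a continuous real function $w$.

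No summand is trivial, so $\int X_R\,dR=0$. We may thus add a constant to $w$ and assume $w>0$. Then $Y=\Lambda\,\mathbb EX_R$ for some $\Lambda>0$ and some probability law of $R$.

Compose $m$ blocks $R_iF_{\Lambda/m}R_i^{-1}$, with $R_i$ drawn independently from this law. The trajectory of any point satisfies
$$s_i=s_0+\frac1m\sum_{i'<i}Y(s_{i'})+M_i+o(1),$$
where $M_i$ is a martingale with increments $O(1/m)$. All bounds are uniform in $s_0$ and in $i\le m$.

The field $Y$ is Lipschitz. By the inequalities of Doob and Gronwall, $\sup_{s_0}\mathbb E|s_m-e^Y(s_0)|\to0$. Integrating against $\nu$ and selecting a realization gives $e^Y\in\mathcal S$. Since $Y\in E$ was arbitrary, $E\subset\mathfrak g$. ∎

**Lemma 3.** *If $E_j\subset\mathfrak g$ with $j$ odd, then for every $\nu$ the supremum of $\mathcal P^{(1)}$ over networks is $1$.*

**Proof.** Let $\Gamma\subset\mathcal S$ be the group generated by the flows of $E_j$. It has two properties.

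*Caps can be contracted.* The harmonic $\operatorname{Re}(s_1+is_2)^j$ has a nondegenerate maximum at $e_1$. Its gradient flow attracts an open cap of some radius $r_0$ to $e_1$. By rotation, the same holds around every point.

*Any two points can be brought arbitrarily close.* Choose coordinates in which they lie on the circle of the $(s_1,s_2)$-plane, at angles $\pm\theta$ with $\theta\le\pi/2$. Let $r^2=s_1^2+s_2^2+s_3^2$, and let $P_j$ be the Legendre polynomial. Since $j$ is odd, $P_j'(0)\ne0$, and
$$s_1r^{j-1}P_j'(s_3/r)/P_j'(0)$$
is a harmonic polynomial of degree $j$. It is even in $s_3$ and restricts to $\cos\theta$ on the circle. Its gradient flow preserves the circle and obeys $\dot\theta=-\sin\theta$ there, so both points converge to $e_1$.

We finish with the standard largest-atom argument for proximal actions. The weak closure $\mathcal K$ of the orbit $\Gamma\nu$ is compact and $\Gamma$-invariant. By upper semicontinuity, $\rho(\{p\})$ attains a maximum $a$ over $(\rho,p)\in\mathcal K\times S$. Since caps can be contracted, no member of $\mathcal K$ gives mass above $a$ to an open cap of radius $r_0$.

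Suppose $a<1$. Take a maximizer $(\rho,p)$ and a point $q\ne p$ in the support of $\rho$. Some $\Phi\in\Gamma$ sends a neighborhood of $q$ into the cap around $\Phi(p)$. That cap has $\Phi_*\rho$-mass greater than $a$, which is a contradiction.

So $\mathcal K$ contains a point mass. Since $\mathcal P^{(1)}(y)=|\mathbb EN(s)|^2$, the lemma follows. ∎

**Lemma 4.** *If $T_k\subset\mathfrak g$ for some even $k$, then $\mathfrak g$ contains all smooth divergence-free fields.*

**Proof.** We reduce to Poisson brackets on the 2-sphere, which are used in a similar way in fluid control [18].

For a polynomial $f$ in $\xi=(s_1,s_2,s_3)$, let $V_f=\xi\times\nabla f$, extended by zero in the other components. If $f$ is homogeneous and harmonic of degree $j$, then $V_f\in T_j$.

On each sphere $|\xi|=r$, these fields are Hamiltonian, and $[V_f,V_g]=\pm V_{\{f,g\}}$ with $\{f,g\}=V_f\cdot\nabla g$. Let $f,g,h$ be homogeneous harmonics of positive degree. Integrate first over the spheres $|\xi|=r$, and use that $h$ is a Laplace eigenfunction on them. This shows that $\langle[V_f,V_g],V_h\rangle_{L^2(\lambda)}$ is a nonzero multiple of
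$$\Omega(f,g,h)=\int_{S^2}\{f,g\}\,h .$$

The form $\Omega$ is alternating. Suppose it is nonzero on harmonics of degrees $(j_1,j_2,j_3)$, and that two of the three spaces $T_{j_i}$ lie in $\mathfrak g$. Then the third does too.

Consider the harmonics
$$f=5s_3^3-3s_3r^2,\qquad g+ih=(s_1+is_2)^j,\qquad h'=\big((2j+3)s_3^2-r^2\big)h,$$
of degrees $3$, $j$, $j$ and $j+2$. Direct calculation gives
$$\{f,g\}=\pm3j\,(5s_3^2-r^2)\,h=\pm\frac{3j}{2j+3}\big(5h'-2(j-1)r^2h\big).$$
Since $h\perp h'$ on $S^2$, the form $\Omega$ is nonzero in degrees $(3,j,j)$ for $j\ge2$, and in degrees $(3,j,j+2)$ for $j\ge1$.

The first fact, with $j=k$, gives $T_3\subset\mathfrak g$. The second then gives $T_j\subset\mathfrak g\iff T_{j+2}\subset\mathfrak g$. Starting from $3$ and from $k$, we obtain every $T_j$. Smooth convergence of expansions implies convergence of flows, which concludes. ∎

**Lemma 5.** *Under the hypothesis of Lemma 4, $\mathcal S$ contains every volume-preserving Borel map.*

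**Proof.** We adapt the cube-exchange method of [19, 20] to an arbitrary $\nu$.

In spherical coordinates, $\lambda$ is a product measure. Replacing each angle by its distribution function identifies $(0,1)^{n-1}$ with an open subset of $S$ of full measure. This chart is smooth, preserves measure, and extends continuously to the closed cube.

A $\lambda$-null set has $\nu$-measure zero after almost every rotation. We may therefore rotate the chart so that $\nu$ charges no dyadic face.

*Exchanging cubes.* Two adjacent dyadic cubes form a box. Center it, with the first axis in the direction of adjacency, and let $a_1,a_2$ be its first two half-lengths. Put
$$q_m=\big((u_1/a_1)^{2m}+(u_2/a_2)^{2m}\big)^{1/m},\qquad \Theta_m=\chi_m(q_m)\,\eta_m(u_3,\dots,u_{n-1}).$$
The smooth function $\chi_m$ is constant near $0$, has slope $1$ on $[1/m,1-1/m]$, and vanishes beyond $1-1/(2m)$. The smooth cutoffs $\eta_m$ are compactly supported in the remaining sides of the box, and eventually equal $1$ at each interior point.

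The field $(-\partial_2\Theta_m,\partial_1\Theta_m,0,\dots,0)$ is smooth, divergence-free and compactly supported. It therefore belongs to $\mathfrak g$.

Where $\chi_m'=\eta_m=1$, all orbits have the same period, because $q_m$ is 2-homogeneous. The half-period map there is $(u_1,u_2)\mapsto-(u_1,u_2)$, because $q_m$ is even. The pointwise limit of these maps exchanges the two open cubes and fixes everything outside the box. Hence every permutation of the open cubes of one dyadic level is induced by an element of $\mathcal S$.

*Approximation.* Let $T$ preserve volume. Partition $S$ into $M$ dyadic cells $Q_i$ of diameter at most $\varepsilon$, assigning each boundary point to an adjacent cell. The sets $B_i=T^{-1}Q_i$ have volume $1/M$.

Fix $\eta>0$. At a fine enough level, the cubes can be split into families $B_i'$ with $(\lambda+\nu)(B_i\triangle B_i')\le\eta$. Discard the cubes of least $\nu$-mass from each family until its volume is at most $1/M$. This removes $\nu$-mass at most $M\eta$ in total.

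Some permutation sends what remains of each $B_i'$ into $Q_i$. The corresponding map is within $\varepsilon$ of $T$ outside a set of $\nu$-mass at most $2M\eta$. ∎

**Lemma 6.** *Suppose that $\mathcal S$ contains every volume-preserving Borel map, and that a block $F$ does not preserve volume. Then for every $\nu$ the supremum of $\mathcal P^{(1)}$ over networks is $1$.*

**Proof.** Let $\rho=F_*\lambda$. Choose a Borel set $B$ with $0<\lambda(B)<\rho(B)$. Let $g$ be the piecewise linear function through $(0,0)$, $(\lambda(B),\rho(B))$ and $(1,1)$. Then $g(v)>v$ on $(0,1)$.

A set of positive volume has, for each $\theta\in[0,1]$, a subset carrying a fraction $\theta$ of its volume and at least a fraction $\theta$ of its $\rho$-mass. To see this, map the set to a circle so that volume becomes uniform, and average over arcs of relative length $\theta$. Applying this to $B$ or to its complement gives, for each $v\in(0,1)$, a set $B_v$ with
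$$\lambda(B_v)=v,\qquad \rho(B_v)\ge g(v).$$

Now let $Q$ be any Borel set of volume $v$. By the isomorphism theorem for non-atomic probability spaces, and a modification on a null set, some volume-preserving $U$ maps all of $B_v$ into $Q$. Then $UF\in\mathcal S$ and
$$\lambda\big((UF)^{-1}Q\big)\ge\rho(B_v)\ge g(v).$$

Start with a cap $Q$ of radius $\varepsilon$ and iterate on the preimages. Their volumes tend to $1$, so some $T\in\mathcal S$ has $\lambda(T^{-1}Q)\ge1-\varepsilon$. Averaging over rotations gives $R$ with $\nu((TR)^{-1}Q)\ge1-\varepsilon$. Since $TR\in\mathcal S$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

### B.3 Proof of Theorem 2

**Part (i).** By Lemma 2, $\mathfrak g$ contains $E_j$ with $j$ odd or $T_j$ with $j$ even. In the first case, apply Lemma 3. In the second, apply Lemmas 4, 5 and 6. Either way, each $\nu$ has a network with $|\int N\,d\nu|^2>1-\varepsilon$.

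This condition is weakly open in $\nu$, and the set of probability measures on $S$ is weakly compact. Finitely many networks therefore serve all $\nu$, which bounds the depth.

**Part (ii).** Let $\rho=N_*\nu$. Since $N_*\lambda=\lambda$, the data-processing inequality gives $\mathrm{KL}(\rho\|\lambda)\le D$. Assume $D<\infty$, so that the mean $m$ of $\rho$ has $|m|<1$. The function
$$q(s)=\left(\frac{\sqrt{1-|m|^2}}{1-\langle m,s\rangle}\right)^{n-1}$$
is the Jacobian of a Möbius transformation of $S$, hence a probability density. The inequalities of Gibbs and Jensen give
$$D\ge\int\log q\,d\rho\ge-\tfrac{n-1}{2}\log(1-|m|^2).$$
This is the first bound.

The sphere has Ricci curvature $n-2$. Talagrand's inequality [21] therefore provides a coupling of $s\sim\rho$ and $s'\sim\lambda$ with $\mathbb E|s-s'|^2\le2D/(n-2)$. Every channel of $\sqrt Cs'$ has mean $0$ and variance $1$. With $\mu_c,\sigma_c$ the channel statistics of $y$, we obtain
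$$\mathcal P(\operatorname{BN}(y)-y)\le\mathbb E_c\big[\mu_c^2+(\sigma_c-1)^2\big]\le\mathbb E|s-s'|^2,$$
which is the second bound. ∎

### B.4 Proof of Theorem 3

All networks have $\mathcal P^{(1)}=0$ under $\lambda$, so the hypothesis of Lemma 3 fails. Lemmas 2, 4 and 5 then give (i).

For (ii), it suffices to treat $f$ with values $f_1<\dots<f_M$ on sets $B_1,\dots,B_M$. Cut $S$ into consecutive slabs of the first channel, with volumes $\lambda(B_i)$. Choose a volume-preserving $T$ that maps each $B_i$ to its slab, up to null sets.

Then $f=h(T(\cdot)_1)$ almost everywhere, for a nondecreasing step function $h$. The measure $T_*\nu\ll\lambda$ does not charge the slab boundaries, so the claim follows from (i). ∎

## C Proofs of the remaining results

**Proof of Corollary 1.** Up to scaling, $X$ is the spherical gradient of $\sum_c\int_0^{y_c}h_c$. It is therefore orthogonal to every $T_j$. The summand found in Lemma 2 is then some $E_j$, and Lemma 3 gives collapse under $\lambda$. Hence some block does not preserve volume.

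Now consider feedforward networks whose weights are rotations fixing the all-ones vector. Such weights commute with LN. The networks therefore realize all compositions of conjugates of the activation block, up to a final rotation that leaves $\mathcal P^{(1)}$ unchanged. It remains to exhibit $h$.

For a $C^2$ activation, use the same $\beta$ and the same scale $\gamma=t$ in every channel. LN cancels the proxy constants, leaving
$$h_c(y)=\frac{\phi''(\beta)}{2\phi'(\beta)}\,y^2.$$
The resulting field is even and nonzero.

For ReLU, use a common $b>\sqrt C$. All units are then active, and the block is the identity. The function $(b-m_b)/s_b$ is negative and tends to $0$ as $b\to\infty$, so we can choose $b$ where its derivative is nonzero. Replacing $b$ by $b+t$ in channel 1 gives $h_1(y)=a+a'y$ with $a\ne0$, and $h_c=0$ otherwise. The even part of the field is a nonzero multiple of the tangential projection of the first channel's basis vector. ∎

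**Proof of Theorem 4.** Under $\lambda$, conditionally on $u$ and on the lengths $|v_j|$, the angles of the $v_j$ are independent and uniform. A block shifts these angles by functions of $u$, so it preserves $\lambda$.

The learnable basis gives rotation invariance. Let $V$ have a single nonzero entry $t$, and take $b_1=0$. The tangent field is $h_1(u)Jv_1$, where $J$ is the quarter turn. It is not odd, because $h_1$ is not even. So the architecture is adjustable.

Suppose $\nu=\lambda$. By induction, the input of each block has law $\lambda$. The variable $\langle w_i,u\rangle$ then has mean zero and variance $|w_i|^2/n$, so BN returns the argument of $\tilde\psi_{b_i}$ in (2). This argument has exactly the proxy law, so the proxy statistics of the activation are its true statistics.

Finally, every channel of $\sqrt CF(s)$ has mean zero and variance one. Both LN and BN therefore act as the identity between blocks. ∎
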